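# Reproducible Regression using Data-Dependent Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule-based estimator should be accurate, short and stable. We show that overlapping rules can meet the three demands at once, and we bound the price from both sides. The response is bounded, the $d$ features lie in the unit cube, and a rule has at most $k$ tests, with thresholds on a grid of mesh about $n^{-2}$.

We give a deterministic algorithm, polynomial for fixed $k$, whose output lies with probability at least $1-n^{-2}$ between two *non-random* collections of rules. Under every distribution, both collections achieve the best trade-off between size and within-rule variance up to a factor $(d\log n)^{O(k)}$. No estimate of the noise variance is needed. For independent features, a second algorithm lowers the factor to $(\log nd)^{O(k)}$.

Conversely, disjoint rules need a factor of order at least $\sqrt n$ for the same guarantee. Dependent features can force a factor of order $d^k$ when $k$ is fixed and $n$ is large. In fixed dimension $d=k\ge2$, the best distribution-free factor is $(\log n)^{\Theta(d)}$. Finally, for $d\ge4$, a partitioning algorithm that is always within a factor $O(\log n)$ of the best tree has worst-case stability tending to zero.

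***Keywords:*** Nonparametric regression, Rule-based algorithm, Data-dependent covering, Stability, Oracle inequality.

## 1 Introduction

Let $(\mathbf X,Y)$ have an unknown distribution $\mathbb Q$. Write $\mu$ for the law of $\mathbf X$ and $g^*(\mathbf X)=\mathbb E[Y\mid\mathbf X]$. We observe $n\ge16$ independent copies of $(\mathbf X,Y)$. One assumption is in force throughout:

- **(H1)** $\mathbf X\in[0,1)^d$ and $Y\in[0,1]$.

The noise may depend on $\mathbf X$, so binary responses are included. The excess risk of an estimator $g_n$ is $\|g_n-g^*\|^2=\int(g_n-g^*)^2d\mu$. We look for an algorithm that describes $g^*$ by few accurate rules and that finds these rules again on a new sample.

### 1.1 Rules and quasi-coverings

Fix $k\in\{1,\dots,d\}$ and put
$$J=\lceil2\log_2n\rceil,\qquad \ell=\lceil100\log(nd)\rceil .$$
A *test* is a condition $a\le x_i<b$, where $a$ and $b$ are multiples of $2^{-J}$. A *rule* $\mathbf r$ is a conjunction of at most $k$ tests on distinct features. We identify it with the hyperrectangle it defines. Its *length* $|\mathbf r|$ is its number of tests.

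Margot, Baudry, Guilloux and Wintenberger (2019) proposed to replace the partition of a tree by a *quasi-covering*. This is a collection $\mathcal C$ of rules that may overlap and whose union $\mathbf c$ may miss a small set. Their consistency theorem asks that $g^*$ have small conditional variance on the rules, instead of asking that the rules shrink. We express this idea by a single criterion:
$$W(\mathbf r)=\min_{c}\int_{\mathbf r}(g^*-c)^2d\mu,\qquad R(\mathcal C)=\sum_{\mathbf r\in\mathcal C}W(\mathbf r)+\mu(\mathbf c^c).$$

The approximation error of the partition generated by $\mathcal C$ is at most $R(\mathcal C)$. Since $R(\mathcal C)$ charges the error of every rule separately, any activated rule can explain a prediction. Accordingly, $g_n(\mathbf x)$ will be the sample mean of $Y$ over any one selected rule containing $\mathbf x$, and $0$ if there is none. Margot et al. average over the cells of the generated partition instead. We do not study that estimator.

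**Definition 1.1.** The *effective number of rules* of $\mathbb Q$ is
$$m_n=\min_{\mathcal C}\{\#\mathcal C+nR(\mathcal C)\}\ \ge1,$$
where the minimum runs over all collections of rules.

Thus $m_n/n$ is the usual oracle risk, an approximation error plus $1/n$ per fitted value. The interpretability index of Margot et al., the total length of the rules, is at most $k\,\#\mathcal C$, so we simply count rules.

*Remark 1.* The grid is a mild restriction. Suppose each feature has a density bounded by $n/(2k)$. Shrinking a rule with real thresholds to the grid uncovers a mass of at most $1/n$ and does not increase $W$. Hence allowing real thresholds changes $m_n$ by a factor of at most $2$.

Margot et al. leave open the parsimony of the selected rules, rates of convergence, the estimation of the noise variance, and the construction of a deterministic rule generator. They also observe that the generator affects stability.

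### 1.2 Stability

The instability of trees was stressed by Breiman (1996). Bénard et al. (2021) and Margot and Luta (2021) count stability as a component of interpretability, together with accuracy and simplicity.

The closest result that we know is the theorem of Bénard et al. on SIRUS, an algorithm that keeps the frequent rules of a forest. Two runs of SIRUS agree asymptotically, for a fixed distribution, a fixed number of quantile cuts and a frequency threshold outside an exceptional set. That theorem is not uniform in the distribution and gives no risk bound. Oracle inequalities for trees (Donoho, 1997; Chatterjee and Goswami, 2021) do not address stability. Recent rule learners report it empirically (Murali Krishnan and Hougen, 2026).

Replicable algorithms (Impagliazzo et al., 2022) and the stable trees of Hara and Yoshida (2023) compare runs with coupled randomness. Without such a coupling, fixed point theorems prevent identical outputs (Chase et al., 2023; Dixon et al., 2023). Xu et al. (2012) show a conflict between sparsity and stability of the loss.

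We ask for something different from identical outputs: the output should contain a fixed good collection and be contained in another. Inclusions of this kind appear in the analysis of thresholding (Binev et al., 2005). There they concern the nodes of one fixed dyadic tree, rather than the leaves that carry the predictions.

Section 2 states the results. Section 3 constructs the algorithms and Section 4 proves the lower bounds. Section 5 gives two examples. The proofs of three propositions are in the appendix.

## 2 Reproducible prediction based on quasi-coverings

### 2.1 Reproducible quasi-coverings

#### 2.1.1 Definition

**Definition 2.1.** Let $A_1,A_2\ge1$. An algorithm with output $\mathcal C_n$ is *reproducible under $\mathbb Q$ at price $(A_1,A_2)$, with confidence $1-\delta$*, if there are non-random collections $\mathcal C^-\subseteq\mathcal C^+$, depending on $\mathbb Q$ and $n$, such that:

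1. $\mathbb P(\mathcal C^-\subseteq\mathcal C_n\subseteq\mathcal C^+)\ge1-\delta$;
2. every $\mathcal C$ with $\mathcal C^-\subseteq\mathcal C\subseteq\mathcal C^+$ satisfies
$$\#\mathcal C\le A_1m_n,\qquad R(\mathcal C)\le A_2\,m_n/n .$$

Suppose that $t$ teams run the algorithm on independent samples. With probability at least $1-t\delta$, the rules found by *all* of them already form an accurate model. The rules found by *any* of them are still few and accurate. Unlike the proportion of shared rules, this property cannot be obtained by padding the output with useless rules.

#### 2.1.2 Why the rules must overlap

In all our lower bounds, the algorithm may use real thresholds, unlimited computation and fresh randomness in each run.

**Proposition 2.1.** *Let $d=1$, let $X$ be uniform and let $Y=\mathbf 1_{X<\theta}$. Suppose that an algorithm always returns disjoint intervals, and that it is reproducible at price $(A,A)$ with confidence $2/3$ for every $\theta\in[0,1]$. Then $A\ge\sqrt n/7$.*

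When the distribution moves, a partition must at some point give up a large cell. A quasi-covering can hold the old rule and its replacements together during the transition.

### 2.2 Main results

**Theorem 2.1.** *There are an absolute constant $C$ and a deterministic algorithm with the following properties. It receives only $k$ and the sample, and it uses at most $(nd)^{Ck}$ arithmetic operations. Under every $\mathbb Q$ satisfying (H1), it is reproducible with confidence $1-n^{-2}$ at price*
$$A_1=d^k\ell^{Ck},\qquad A_2=d^{3k}\ell^{Ck}.$$
*Moreover, $\|g_n-g^*\|^2\le A_2m_n/n$ with probability at least $1-n^{-2}$.*

In fixed dimension the price is polylogarithmic, whatever the design. The powers of $d$ disappear under the following assumption:

- **(H2)** There is a product probability measure $\nu$ on $[0,1)^d$ such that $\ell^{-1}\nu\le\mu\le\ell\,\nu$.

This covers independent features with arbitrary unknown marginals. It also covers joint densities lying between $1/\ell$ and $\ell$.

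**Theorem 2.2.** *There is a second deterministic algorithm, with the same input and the same bound on operations, for which the conclusions of Theorem 2.1 hold under (H1) and (H2) with*
$$A_1=A_2=\ell^{Ck}.$$
*Outside a set of $\mu$-measure at most $1/n$, no point activates more than $\ell^{Ck}$ rules of $\mathcal C^+$.*

### 2.3 Limits of reproducibility

Without (H2), the factor $d^k$ in the number of rules is necessary.

**Theorem 2.3.** *Let $k<d$ and $K=\binom dk$. Suppose that an algorithm returns hyperrectangles of length at most $k$, and that it is reproducible at price $(A_1,A_2)$ with confidence $1/2$ under every $\mathbb Q$ satisfying (H1). If $n>4(k+1)KA_2$, then*
$$A_1\ge\frac{K}{4(k+1)}.$$

For fixed $k$, $n=d^{5k}$ and large $d$, this matches the value of $A_1$ in Theorem 2.1 up to logarithmic factors.

A power of $\log n$ is necessary too, even for a much weaker form of stability. Call two hyperrectangles *similar* if the volume of their intersection is at least half the volume of each. Let $\mathcal C_n,\mathcal C_n'$ be two independent runs and let $\mathbf X$ be a new point. Put
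$$\mathrm{Stab}=\mathbb P\big(\mathbf X\text{ lies in a rule of }\mathcal C_n\text{ that is similar to a rule of }\mathcal C_n'\big).$$
Define $m_n^{\rm tree}\ge m_n$ by restricting the minimum in Definition 1.1 to partitions obtained by recursive binary splits.

**Theorem 2.4.** *Let $k=d\ge2$, $A\ge1$ and $N=(\log n/\log\log n)^{d-1}$. Suppose that an algorithm returns hyperrectangles and that*
$$\mathbb E[\#\mathcal C_n+nR(\mathcal C_n)]\le A\,m_n^{\rm tree}\tag{2.1}$$
*under every $\mathbb Q$ satisfying (H1). Then there is such a $\mathbb Q$ for which $m_n^{\rm tree}\le C_dn^{1/4}$ and*
$$\mathrm{Stab}\le C_d\,A^{3/2}N^{-1/2},$$
*where $C_d$ depends only on $d$. If the returned rules are always disjoint, the bound improves to $C_dAN^{-1/2}$.*

The usual oracle inequalities for penalized trees have $A$ of order $\log n$. For $d\ge4$, any partitioning algorithm with this guarantee under all distributions therefore has worst-case stability tending to zero.

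**Corollary 2.1.** *Fix $k=d\ge2$. Consider the infimum of the $A$ for which some algorithm is reproducible at price $(A,A)$, with confidence $1-n^{-2}$, under every $\mathbb Q$ satisfying (H1). It lies between*
$$c_d(\log n/\log\log n)^{(d-1)/3}\quad\text{and}\quad C_d(\log n)^{Cd},$$
*where $c_d>0$ depends only on $d$.*

## 3 Proof of Theorems 2.1 and 2.2

In this section $C$ denotes absolute constants that may change from line to line.

We use one form of Chernoff's bound repeatedly. If $\bar a$ is the average of $t$ i.i.d. variables in $[0,1]$ with mean $a$, then each of the inequalities
$$a\le2\bar a+2x/t,\qquad\bar a\le2a+2x/t\tag{3.1}$$
fails with probability at most $e^{-x}$.

Both algorithms cut the sample into a prescribed number of *blocks* of $2h$ observations, with $h$ as large as possible. If $h<k\ell$, they return the empty collection. With the numbers of blocks chosen below, this happens only when $n\le A_2$, and the theorems are then trivial. There are always at least $\ell^k$ blocks. We may therefore assume that $k\le\ell$ and
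$$\lambda:=k\ell/h\in[1/n,1].$$

### 3.1 Dyadic rules

A test is *dyadic* if its interval is dyadic, of length between $2^{-J}$ and $1/2$. Let $\mathcal D$ be the set of rules made of dyadic tests, including the rule of length $0$. Then $\#\mathcal D\le(nd)^{4k}$, and each point lies in at most $(1+dJ)^k\le(d\ell)^k$ rules of $\mathcal D$. Put
$$\Gamma(\mathcal C)=R(\mathcal C)+\lambda\#\mathcal C,\qquad\Gamma^*=\min_{\mathcal C\subseteq\mathcal D}\Gamma(\mathcal C).$$

Every rule is a disjoint union of at most $(2J)^k\le\ell^k$ dyadic rules. Splitting a rule does not increase the sum of the values of $W$. Hence
$$\lambda\le\Gamma^*\le\lambda\,\ell^km_n.\tag{3.2}$$

Call a collection *$M$-thin* if the points lying in more than $M$ of its rules have $\mu$-measure at most $1/n$.

### 3.2 A generator that does not use the noise variance

The generator receives one block and a dictionary $\mathcal F\subseteq\mathcal D$.

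*Pilot.* On the first half of the block we aggregate specialists (Freund et al., 1997; see Tosh and Hsu, 2022, and Chatterjee and Goswami, 2023, for related uses). Give weight $w_1(\mathbf r,c)=1$ to each pair with $\mathbf r\in\mathcal D$ and $c\in\{0,1/n,\dots,1\}$. For $t=1,\dots,h$, let $f_t(\mathbf x)$ be the $w_t$-weighted mean of $c$ over the pairs with $\mathbf x\in\mathbf r$. Then set
$$w_{t+1}(\mathbf r,c)=w_t(\mathbf r,c)\Big(1+\tfrac14\mathbf 1_{\mathbf r}(\mathbf X_t)\big(c-f_t(\mathbf X_t)\big)\big(Y_t-f_t(\mathbf X_t)\big)\Big).$$
The pilot is $\tilde g=h^{-1}\sum_tf_t$. Define $\tilde W$ and $\tilde\Gamma$ like $W$ and $\Gamma$, with $\tilde g$ in place of $g^*$.

*Selection.* Let $\mu_h$ be the empirical law of the features in the second half of the block. Give each $\mathbf r\in\mathcal F$ the cost
$$\lambda+\min_{c\in\{0,1/n,\dots,1\}}\int_{\mathbf r}(\tilde g-c)^2d\mu_h.$$
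Give each of the $h$ observations, viewed as a singleton, the cost $1/h$. Cover the observations greedily, taking at each step a set of least cost per newly covered observation. Return the chosen rules, denoted $\mathcal G(\mathcal F)$. Here and below, ties are broken in a fixed order.

**Proposition 3.1.** *There is an event of probability at least $1-n^{-9}$, depending only on the block, on which the following hold. We then call the block good.*

1. *$\tilde\Gamma(\mathcal G(\mathcal F))\le C\ell\,\Gamma(\mathcal C)$ whenever $\mathcal C\subseteq\mathcal F\subseteq\mathcal D$.*
2. *$\Gamma(\mathcal C)\le3\tilde\Gamma(\mathcal C)+34M\Gamma^*$ for every $M$-thin $\mathcal C\subseteq\mathcal D$.*
3. *$\mu(I)\le2\mu_h(I)+2\lambda$ and $\mu_h(I)\le2\mu(I)+2\lambda$ for every dyadic test $I$.*

### 3.3 Voting, and proof of Theorem 2.1

Keeping frequent rules is the idea of stability selection (Meinshausen and Bühlmann, 2010) and of SIRUS. In a thin dictionary, the frequent rules still cover the space. The argument is the rounding of fractional covers of Hochbaum (1982), applied to selection probabilities.

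**Proposition 3.2.** *Let $M$ be a positive integer, let $B=M\ell^3\le n$, and let $\mathcal F^+\subseteq\mathcal D$ be non-random and $M$-thin. Let $\mathcal G_1,\dots,\mathcal G_B$ be i.i.d. collections, each satisfying*
$$\mathcal G_b\subseteq\mathcal F^+,\qquad\#\mathcal G_b\le s,\qquad R(\mathcal G_b)\le\rho\tag{3.3}$$
*with probability at least $1-n^{-4}$. Let $\mathcal C_n$ consist of the rules that occur in at least $B/(8M)$ of them.*

*Then there are non-random $\mathcal C^-\subseteq\mathcal C^+\subseteq\mathcal F^+$ such that $\mathcal C^-\subseteq\mathcal C_n\subseteq\mathcal C^+$ with probability at least $1-2n^{-3}$. Every $\mathcal C$ between them satisfies*
$$\#\mathcal C\le32Ms,\qquad R(\mathcal C)\le32M\rho+1/n.$$

*Proof.* Condition on (3.3) for all $b$, an event of probability at least $1-n^{-3}$. The collections remain i.i.d. Under this conditional law put $p_{\mathbf r}=\mathbb P(\mathbf r\in\mathcal G_1)$, and let
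$$\mathcal C^-=\{\mathbf r:p_{\mathbf r}\ge1/(2M)\},\qquad\mathcal C^+=\{\mathbf r:p_{\mathbf r}\ge1/(32M)\}.$$
Apply (3.1) with $x=k\ell$, noting that $2k\ell/B\le1/(16M)$. The two inclusions fail with probability at most $2\#\mathcal D\,e^{-k\ell}\le n^{-3}$.

By the definition of $\mathcal C^+$,
$$\#\mathcal C^+\le32M\,\mathbb E\#\mathcal G_1,\qquad\sum_{\mathbf r\in\mathcal C^+}W(\mathbf r)\le32M\,\mathbb E\sum_{\mathbf r\in\mathcal G_1}W(\mathbf r).$$

Suppose that $\mathbf x$ lies in at most $M$ rules of $\mathcal F^+$ and in no rule of $\mathcal C^-$. Then $\mathcal G_1$ covers $\mathbf x$ with probability at most $\sum_{\mathbf r\ni\mathbf x}p_{\mathbf r}\le1/2$. Hence the mass missed by $\mathcal C^-$ is at most $1/n$ plus twice the expected mass missed by $\mathcal G_1$. Adding the bounds gives the result. ∎

The algorithm of Theorem 2.1 takes $M=(d\ell)^k$, computes $\mathcal G(\mathcal D)$ on $B=M\ell^3$ blocks, and votes. Here $\lambda\le d^k\ell^{Ck}/n$. By Proposition 3.1 and (3.2), condition (3.3) holds with
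$$\mathcal F^+=\mathcal D,\qquad s=\ell^{Ck}m_n,\qquad\rho=d^{2k}\ell^{Ck}m_n/n.$$
Proposition 3.2 gives the announced price.

It remains to bound the risk. Let $n_{\mathbf r}$ be the number of observations in $\mathbf r$. Let $e_{\mathbf r}$ be the difference between the sample mean and the true mean of $Y$ on $\mathbf r$, with the convention $0/0=0$. By Hoeffding's inequality given $n_{\mathbf r}$, and by (3.1), with probability at least $1-n^{-9}$ all $\mathbf r\in\mathcal D$ satisfy
$$n_{\mathbf r}e_{\mathbf r}^2\le k\ell,\qquad n\mu(\mathbf r)\le2n_{\mathbf r}+2k\ell.$$
Since $|e_{\mathbf r}|\le1$, we obtain
$$\|g_n-g^*\|^2\le R(\mathcal C_n)+\sum_{\mathbf r\in\mathcal C_n}\mu(\mathbf r)e_{\mathbf r}^2\le R(\mathcal C_n)+\frac{4k\ell\,\#\mathcal C_n}{n}.\tag{3.4}$$
All steps are polynomial in $n$ and $\#\mathcal D$. This proves Theorem 2.1. ∎

### 3.4 Kernels

In high dimension, the votes at a point may be scattered over $d^k$ rules. Under a product measure, scattered accurate rules can be replaced by their common part. This resembles the use of sunflowers for Boolean formulas (Rossman, 2014; Gopalan et al., 2013; Alweiss et al., 2021). We need a version that controls conditional variances.

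Let $\nu$ be a product probability measure and let $\kappa=\ell^5$. For dyadic rules, write $\mathbf s\preceq\mathbf r$ if every test of $\mathbf s$ is a test of $\mathbf r$. In that case $\nu(\mathbf r\mid\mathbf s)$ denotes the product of the probabilities of the remaining tests.

Consider weights $p_{\mathbf r}\ge0$ on the dyadic rules of positive $\nu$-measure, and put
$$D_p(\mathbf s)=\sum_{\mathbf r\succeq\mathbf s}p_{\mathbf r}\,\nu(\mathbf r\mid\mathbf s).$$
We write $D_{\mathcal C}$ when $p$ is the indicator of a collection $\mathcal C$. Call $\mathbf s$ a *kernel* of $p$ if $D_p(\mathbf s)>0$ and
$$D_p(\mathbf u)\le\kappa^{-(|\mathbf u|-|\mathbf s|)}D_p(\mathbf s)\qquad\text{for all }\mathbf u\succeq\mathbf s.$$

**Proposition 3.3.**

1. *If $D>0$ and $D_p(\mathbf u)\le D\kappa^{-|\mathbf u|}$ for all $\mathbf u\in\mathcal D$, then $\nu\big(\sum p_{\mathbf r}\mathbf 1_{\mathbf r}>3D\big)\le e^{-\ell}$.*
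2. *Let $g$ be any measurable function with values in $[0,1]$, and let $\gamma(\mathbf r)=\lambda+\min_c\int_{\mathbf r}(g-c)^2d\nu$. If $\mathbf s$ is a kernel of $p$, then*
$$\gamma(\mathbf s)\le\frac8{D_p(\mathbf s)}\sum_{\mathbf r\succeq\mathbf s}p_{\mathbf r}\gamma(\mathbf r).$$

Under (H2), the first part has the following consequence:
$$\text{if }D_{\mathcal C}\le T\text{ everywhere, then }\mathcal C\text{ is }3T\kappa^k\text{-thin}.\tag{3.5}$$

### 3.5 Proof of Theorem 2.2

Take $\nu$ from (H2). Let $\Gamma_\nu$ and $\tilde\Gamma_\nu$ be the criteria computed with $\nu$ in place of $\mu$. They differ from $\Gamma$ and $\tilde\Gamma$ by a factor of at most $\ell$.

**Step 1: pruning the output of a block.** Start from $\mathcal G=\mathcal G(\mathcal D)$ and delete every rule that has a test $I$ with $\mu_h(I)<4\lambda$. Let $\hat\nu$ be the product of the marginals of $\mu_h$, and put
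$$\hat D(\mathbf s)=\sum_{\mathbf r\in\mathcal G,\ \mathbf r\succeq\mathbf s}\hat\nu(\mathbf r\mid\mathbf s).$$
While some $\mathbf s$ satisfies $\hat D(\mathbf s)\ge\ell^{10k-7|\mathbf s|}$, choose a longest such $\mathbf s$, replace all $\mathbf r\succeq\mathbf s$ in $\mathcal G$ by $\mathbf s$, and update $\hat D$. Each replacement lowers $\#\mathcal G$, so the loop ends.

Suppose that the block is good. Each deleted rule has mass at most $10\lambda$, so the deletion multiplies $\tilde\Gamma$ by at most $10$. Each remaining test satisfies $1/4\le\mu_h(I)/\mu(I)\le4$, and hence
$$\ell^{-2}\le\hat\nu(I)/\nu(I)\le\ell^2.\tag{3.6}$$

At a replacement, give each current rule the weight $p_{\mathbf r}=\hat\nu(\mathbf r)/\nu(\mathbf r)$. Then $D_p(\mathbf u)=\hat D(\mathbf u)\hat\nu(\mathbf u)/\nu(\mathbf u)$ whenever $D_p(\mathbf u)>0$. By (3.6) and the maximality of $|\mathbf s|$, the rule $\mathbf s$ is a kernel of $p$. For $\mathbf r\succeq\mathbf s$ we also have
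$$p_{\mathbf r}/D_p(\mathbf s)\le\ell^{2k}/\hat D(\mathbf s)\le1/8.$$
The covered set can only grow. Proposition 3.3(2), applied to $\tilde g$, therefore shows that $\tilde\Gamma_\nu$ does not increase.

At the end $\hat D\le\ell^{10k}$, so $D_{\mathcal G}\le\ell^{12k}$. By (3.5), $\mathcal G$ is $3\ell^{17k}$-thin. Proposition 3.1 now gives
$$\Gamma(\mathcal G)\le\ell^{Ck}\Gamma^*.\tag{3.7}$$

**Step 2: a thin non-random dictionary.** From now on, $p_{\mathbf r}$ is the probability that the pruned collection contains $\mathbf r$, given that the block is good. Expectations in Steps 2 and 3 carry the same conditioning. We have $D_p\le\ell^{12k}$. Define
$$\mathcal F^+=\{\mathbf s\in\mathcal D:D_p(\mathbf s)\ge\ell^{-11k}\}.$$
At most $2^k$ rules $\mathbf s$ satisfy $\mathbf u\preceq\mathbf s\preceq\mathbf r$. Therefore
$$D_{\mathcal F^+}(\mathbf u)\le\ell^{11k}\sum_{\mathbf s\succeq\mathbf u}D_p(\mathbf s)\nu(\mathbf s\mid\mathbf u)\le2^k\ell^{11k}D_p(\mathbf u)\le2^k\ell^{23k}.$$
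By (3.5), $\mathcal F^+$ is $M$-thin with $M=\ell^{29k}$.

We next find a good collection $\mathcal K$ inside $\mathcal F^+$. Start with $\mathcal K=\emptyset$ and $p'=p$. While some $\mathbf s$ satisfies $D_{p'}(\mathbf s)\ge\kappa^{-|\mathbf s|}/6$, add a longest such $\mathbf s$ to $\mathcal K$ and set $p'_{\mathbf r}=0$ for all $\mathbf r\succeq\mathbf s$.

Each added rule is a kernel of the current weights, and each weight is removed at most once. Proposition 3.3(2), applied to $g^*$, gives
$$\sum_{\mathbf s\in\mathcal K}\gamma(\mathbf s)\le48\kappa^k\sum_{\mathbf r}p_{\mathbf r}\gamma(\mathbf r).$$
By Proposition 3.3(1), the final weights satisfy $\sum p'_{\mathbf r}\mathbf 1_{\mathbf r}\le1/2$ outside a set of $\nu$-measure $e^{-\ell}$. A point missed by $\mathcal K$ lies in no rule whose weight was removed. Unless it is in the exceptional set, $\mathcal G$ thus misses it with probability at least $1/2$. Consequently
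$$\Gamma_\nu(\mathcal K)\le48\kappa^k\,\mathbb E\Gamma_\nu(\mathcal G)+e^{-\ell}.$$
With (3.2) and (3.7), and since $p'\le p$ throughout, we conclude that
$$\Gamma(\mathcal K)\le\ell^{Ck}\Gamma^*,\qquad D_p\ge\ell^{-5k}/6\ \text{ on }\mathcal K.\tag{3.8}$$

**Step 3: estimating the dictionary.** Run Step 1 on $B_1=\ell^{21k}$ blocks. Let $\bar D$ be the average of the final functions $\hat D$, and put
$$\hat{\mathcal F}=\{\mathbf s\in\mathcal D:\bar D(\mathbf s)\ge\theta\},\qquad\theta=\ell^{-8k}.$$
Given that these blocks are good, apply (3.1) to $\ell^{-10k}\hat D(\mathbf s)$ with $x=k\ell$. Since $2k\ell\cdot\ell^{10k}/B_1\le\theta/2$, with probability at least $1-n^{-9}$,
$$\{\mathbb E\hat D\ge4\theta\}\subseteq\hat{\mathcal F}\subseteq\{\mathbb E\hat D\ge\theta/4\}.$$
By (3.6), $\ell^{-2k}D_p\le\mathbb E\hat D\le\ell^{2k}D_p$. Hence $\mathcal K\subseteq\hat{\mathcal F}\subseteq\mathcal F^+$.

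Compute $\mathcal G'=\mathcal G(\hat{\mathcal F})$ on one more block, without pruning. By Proposition 3.1, (3.8) and (3.2), with unconditional probability at least $1-n^{-4}$,
$$\mathcal G'\subseteq\mathcal F^+,\qquad\Gamma(\mathcal G')\le\ell^{Ck}\lambda m_n.$$

**Step 4: voting.** Repeat Step 3 on $B=M\ell^3$ disjoint groups of blocks and vote. There are $B(B_1+1)$ blocks, so $\lambda\le\ell^{Ck}/n$. Proposition 3.2 applies with $s=\ell^{Ck}m_n$ and $\rho=\ell^{Ck}m_n/n$. It gives the price and the thinness of $\mathcal C^+$, and (3.4) gives the risk bound.

The algorithm never uses $\nu$, $p$, $\mathcal K$ or $\mathcal F^+$, and it is polynomial in $n$ and $\#\mathcal D$. ∎

## 4 Proof of the lower bounds

In both constructions, the distribution places a point of opposite label inside each rule that the algorithm tends to select. Brouwer's theorem makes this description self-consistent, in the spirit of Chase et al. (2023) and Dixon et al. (2023).

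We use an elementary fact. If $g^*\in\{0,1\}$ and its two level sets have masses $\alpha$ and $\beta$ in $\mathbf r$, then
$$W(\mathbf r)=\frac{\alpha\beta}{\alpha+\beta}\ge\tfrac12\min(\alpha,\beta).\tag{4.1}$$
Let $\phi_\tau(t)=\min\{1,(2t/\tau-1)_+\}$. This function vanishes for $t\le\tau/2$ and equals $1$ for $t\ge\tau$.

### 4.1 Proof of Theorem 2.3

Suppose that $s:=(k+1)A_1<K/4$. Let $\mathbf x_0=(1/2,\dots,1/2)$. For each set $S$ of $k$ features, let $\mathbf z_S$ have coordinates $1/2$ on $S$ and $0$ elsewhere. Put
$$\Theta=\Big\{p\in[0,1]^K:\sum_Sp_S\le s\Big\}.$$
For $p\in\Theta$, let $\mathbb Q_p$ give mass $\phi_{1/2}(p_S)/(2K)$ to $\mathbf z_S$ and the remaining mass to $\mathbf x_0$. Set $Y=\mathbf 1_{\mathbf X=\mathbf x_0}$.

Some $S$ has $p_S<1/4$, so $\mathbf z_S$ has no mass. The rule $\{x_i\ge1/2\text{ for all }i\in S\}$ and the $k$ rules $\{x_i<1/2\}$, $i\in S$, then form a collection with $R=0$. Thus $m_n\le k+1$ for every $p\in\Theta$.

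To each hyperrectangle $\mathbf r$ of length at most $k$, attach a $k$-set $S(\mathbf r)$ containing its features. Define
$$\Phi(p)_S=\mathbb P_p\big(\#\mathcal C_n\le s\text{ and }S(\mathbf r)=S\text{ for some }\mathbf r\in\mathcal C_n\big).$$
The map $\Phi$ sends $\Theta$ into itself. It is continuous, because the law of the sample is continuous in total variation. Let $p$ be a fixed point.

Under $\mathbb Q_p$ we have $R(\mathcal C^-)\le(k+1)A_2/n<1/(4K)$. Since $\mathbf x_0$ has mass at least $1/2$, it lies in some $\mathbf r\in\mathcal C^-$. Reproducibility gives $p_{S(\mathbf r)}=\Phi(p)_{S(\mathbf r)}\ge1/2$. Hence $\mathbf z_{S(\mathbf r)}$ has mass $1/(2K)$. This point lies in $\mathbf r$, so (4.1) gives $W(\mathbf r)\ge1/(4K)$, a contradiction. ∎

### 4.2 Proof of Theorem 2.4

Constants now depend on $d$. We may assume that $n$ is large and $A\le\sqrt N$, since the bounds are otherwise trivial. Let $\tau\in(0,1]$, to be chosen at the end. Put $L=\lfloor\frac14\log_2n\rfloor$ and $a=\lceil\log_2N\rceil$.

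**The distributions.** A dyadic box of *shape* $j\in\mathbb N^d$ has sides of length $2^{-j_i}$. Its *level* is $\sum_ij_i$. Let $Z_0$ and $Z$ be the sets of centres of the dyadic boxes of levels $L-1$ and $L+a$, respectively. For a constant $C_1\ge1$ fixed below, put
$$\sigma=C_1A2^L,\qquad\omega=\frac{\tau N}{C_1An},\qquad\Theta=\Big\{p\in[0,1]^Z:\sum_zp_z\le\sigma\Big\}.$$
For $p\in\Theta$, let $\mu_p$ give mass $\omega$ to each point of $Z_0$ and mass $\omega\phi_\tau(p_z)$ to each $z\in Z$. The remaining mass is uniform on the cube. Set $Y=\mathbf 1_{Z_0\cup Z}(\mathbf X)$. For large $n$, the atoms have total mass at most $n^{-1/2}$, and $\omega2^L\le1$.

**A small tree exists.** Take a shape $j$ of level $L$. Cut coordinate $i$ at each multiple $t$ of $2^{-j_i}$ and at $t+2^{-J}$. This gives a tree with $2^{L+d}$ leaves. Call a leaf a *wall* if one of its sides has length $2^{-J}$. The walls have total volume at most $d2^{L-J}$. Predict $1$ on the walls and $0$ elsewhere.

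The centre of a box of shape $j'$ lies in a wall as soon as $j_i>j'_i$ for some $i$. Hence all of $Z_0$ lies in the walls. A point of $Z$ is outside the walls for at most $(a+1)^{d-1}$ of the $\binom{L+d-1}{d-1}$ shapes $j$, a proportion of at most $C/N$. At most $2\sigma/\tau$ points of $Z$ carry mass. Averaging over $j$ gives
$$m_n^{\rm tree}\le2^{L+d}+nd2^{L-J}+n\omega\,\frac{2\sigma}{\tau}\,\frac CN\le C_22^L,\tag{4.2}$$
where $C_2$ does not depend on $C_1$.

**The fixed point.** For a hyperrectangle $\mathbf r$ of positive volume, let $q(\mathbf r)$ be a product of longest dyadic intervals contained in its sides. Each side of $q(\mathbf r)$ has at least a quarter of the length of the corresponding side of $\mathbf r$. We distinguish three kinds of hyperrectangles:

- $\mathbf r$ is *large* if $q(\mathbf r)$ has level at most $L-1$;
- $\mathbf r$ is *medium* if this level lies between $L$ and $L+a$, so that $\mathrm{vol}(\mathbf r)\le4^d2^{-L}$;
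- $\mathbf r$ is *small* in all other cases, so that $\mathrm{vol}(\mathbf r)\le4^d2^{-L}/N$.

For medium $\mathbf r$, choose $z(\mathbf r)\in Z\cap q(\mathbf r)$ as a function of $q(\mathbf r)$. For any $\mathbf r'$, put
$$T(\mathbf r')=\{z(\mathbf r):\mathbf r\text{ is medium and similar to }\mathbf r'\}.$$
If a medium $\mathbf r$ is similar to $\mathbf r'$, then in each coordinate their sides overlap by at least half of each. This leaves boundedly many choices for $q(\mathbf r)$, so $\#T(\mathbf r')\le C_3$. Define
$$\Phi(p)_z=\mathbb P_p\big(z\in T(\mathbf r')\text{ for some }\mathbf r'\in\mathcal C_n\big).$$
By (2.1) and (4.2), $\sum_z\Phi(p)_z\le C_2C_3A2^L$. With $C_1=C_2C_3$, the continuous map $\Phi$ sends $\Theta$ into itself. We work under a fixed point $p$.

**Instability.** Call $\mathbf r$ *penalized* if it is large, or if it is medium with $p_{z(\mathbf r)}\ge\tau$. A large rule contains at least $2^{L-1}4^{-d}\mathrm{vol}(\mathbf r)$ points of $Z_0$. A penalized medium rule contains an atom of mass $\omega$. In both cases (4.1) gives $W(\mathbf r)\ge c\,\omega2^L\mathrm{vol}(\mathbf r)$ with $c>0$. By (2.1) and (4.2),
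$$\mathbb E\sum_{\mathbf r\in\mathcal C_n\text{ penalized}}\mathrm{vol}(\mathbf r)\le\frac{CA}{n\omega}\le\frac{CA^2}{\tau N}.$$

The small rules of $\mathcal C_n$ have expected total volume at most $CA/N$. The medium rules have expected total volume at most $CA$, and at most $1$ if the rules are disjoint.

Given $\mathcal C_n$, a medium rule $\mathbf r$ that is not penalized has a similar rule in $\mathcal C_n'$ with probability at most $\Phi(p)_{z(\mathbf r)}=p_{z(\mathbf r)}<\tau$. Altogether,
$$\mathrm{Stab}\le n^{-1/2}+\frac{CA}N+\frac{CA^2}{\tau N}+CA\tau.$$
Take $\tau=\sqrt{A/N}$. For disjoint rules the last term is replaced by $\tau$, and we take $\tau=A/\sqrt N$. ∎

### 4.3 Proof of Corollary 2.1

The upper bound is Theorem 2.1. For the lower bound, assume that $n$ is large and $A\le N$. Replace the output by the empty collection whenever it has more than $n$ rules. This does not increase $\#\mathcal C_n+nR(\mathcal C_n)$, and it bounds this quantity by $3n^2$. Hence (2.1) holds with $2A+3$ in place of $A$.

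Under the distribution given by Theorem 2.4, we have $Am_n\le n/4$. The modification is then inactive when $\mathcal C_n\subseteq\mathcal C^+$, and $\mathcal C^-$ covers a mass of at least $3/4$. Thus
$$1/2\le\mathrm{Stab}\le C_d(2A+3)^{3/2}N^{-1/2}.\qquad∎$$

## 5 Illustrations

In both examples $k$ is fixed. We assume either that $d$ is fixed, or that (H2) holds and $d$ is at most polynomial in $n$. The price is then a power of $\log n$.

**A rule-based regression function.** Suppose that $m$ rules cover almost every point and that $g^*$ is constant on each. Then $m_n\le m$, however the rules overlap. Up to logarithmic factors, the algorithm returns at most $m$ rules and has risk at most $m/n$. Many different coverings may describe $g^*$ equally well. Even so, with high probability every run contains the same one of near-optimal quality.

**A smooth function of few features.** Suppose that $g^*$ depends on $k$ unknown features and is Hölder with exponent $\beta\le1$ and a fixed constant. A regular grid on these features gives $m_n=O(n^{k/(2\beta+k)})$. Up to logarithmic factors, the risk is at most $n^{-2\beta/(2\beta+k)}$, the minimax rate of Stone (1982). The algorithm knows neither $\beta$ nor the features.

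## 6 Conclusion and perspectives

Quasi-coverings were introduced to shorten rule-based models. They also make these models reproducible at a polylogarithmic price, for rules of bounded length, in fixed dimension or with independent features. Partitions cannot do so, even for a single jump on the line. The algorithms are deterministic, bound the number of rules, come with rates of convergence and use no estimate of the noise variance.

The results have limitations. The exponent $C$ is large, so the algorithms are not practical as they stand, and we report no experiments. The price also multiplies the approximation error, so our bounds give consistency only when $A_2m_n/n\to0$.

Three questions remain open. We do not know the exact power of $\log n$ in Corollary 2.1, nor the best power of $d$ in $A_2$. The distributions of Section 4 violate (H2), so we also do not know whether the power of the logarithm must grow with $k$ for independent features.

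## Appendix

### Proof of Proposition 2.1

Here $m_n\le3$. The collection $\mathcal C^-_\theta$ therefore has at most $s=3A$ rules, and $R(\mathcal C^-_\theta)\le\rho=3A/n$.

If $|\theta-\theta'|\le1/(4n)$, the laws of the two samples are within $1/4$ in total variation. With positive probability, one output then contains both $\mathcal C^-_\theta$ and $\mathcal C^-_{\theta'}$. Distinct intervals of their union are thus disjoint. It follows that an interval of $\mathcal C^-_\theta$ longer than $\rho$ belongs to $\mathcal C^-_{\theta'}$, which would otherwise leave it uncovered.

Suppose that $\rho<1/(4s+1)$. Then $\mathcal C^-_0$ contains an interval of length $v\ge(1-\rho)/s>4\rho$. Moving $\theta$ in small steps shows that this interval belongs to every $\mathcal C^-_\theta$. When $\theta$ is its midpoint, it has $W=v/4>\rho$, a contradiction. Hence $n\le3A(12A+1)\le39A^2$. ∎

### Proof of Proposition 3.1

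*The pilot.* There are $N_0\le(nd)^{6k}$ pairs $(\mathbf r,c)$. By the definition of $f_t$, the update preserves the total weight. All weights are positive, so each stays below $N_0$.

Fix a pair and write its update factor as $1+u_t/4$, where $|u_t|\le1$. Put
$$\Delta_t=\int_{\mathbf r}\big[(f_t-g^*)^2-(c-g^*)^2\big]d\mu,\qquad v_t=\int_{\mathbf r}(c-f_t)^2d\mu.$$
Given the past, $2\mathbb Eu_t=v_t+\Delta_t$ and $\mathbb Eu_t^2\le v_t$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$,
$$\mathbb E\big[(1+u_t/4)^{-1}\mid\text{past}\big]\le1-\Delta_t/8\le e^{-\Delta_t/8}.$$
Hence $\exp(\sum_t\Delta_t/8)/w_{h+1}(\mathbf r,c)$ has expectation at most $1$. Except with probability $N_0e^{-k\ell}$, all pairs therefore satisfy
$$\sum_t\Delta_t\le8(k\ell+\log N_0)\le16k\ell.$$
Take the value $c$ nearest to the mean of $g^*$ on $\mathbf r$. Jensen's inequality gives
$$\int_{\mathbf r}(\tilde g-g^*)^2d\mu\le W(\mathbf r)+17\lambda\qquad\text{for all }\mathbf r\in\mathcal D.$$
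This has two consequences. First, $\tilde W\le4W+34\lambda$, so $\tilde\Gamma\le35\Gamma$. Second, summing over a collection that attains $\Gamma^*$ gives $\|\tilde g-g^*\|^2\le17\Gamma^*$.

*The selection.* Condition on $\tilde g$. Apply (3.1) with $x=k\ell$ to all functions $\mathbf 1_{\mathbf r}(\tilde g-c)^2$ and to all dyadic tests. Apply it with $x=k\ell\,\#\mathcal C$ to the uncovered set of every nonempty $\mathcal C\subseteq\mathcal D$. Including the pilot, the total failure probability is at most
$$5N_0e^{-k\ell}+2\sum_{j\ge1}\big(\#\mathcal D\,e^{-k\ell}\big)^j\le n^{-9}.$$
This proves (3).

Let $\hat\Gamma(\mathcal C)$ be the sum of the costs of the rules of $\mathcal C$, plus $\mu_h(\mathbf c^c)$. On the same event, $\hat\Gamma\le7\tilde\Gamma$ and $\tilde\Gamma\le5\hat\Gamma$. Greedy weighted covering of $h$ elements costs at most $1+\log h$ times the optimum (Chvátal, 1979). Thus $\hat\Gamma(\mathcal G(\mathcal F))\le\ell\,\hat\Gamma(\mathcal C)$ for all $\mathcal C\subseteq\mathcal F$, which proves (1).

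Finally, if $\mathcal C$ is $M$-thin, then
$$\sum_{\mathbf r\in\mathcal C}W(\mathbf r)\le2\sum_{\mathbf r\in\mathcal C}\tilde W(\mathbf r)+2M\|\tilde g-g^*\|^2+\frac{2\#\mathcal C}{n}.$$
Since $1/n\le\lambda$, this proves (2). ∎

### Proof of Proposition 3.3

The two tail bounds follow the methods of Janson, Oleszkiewicz and Ruciński (2004) and of Janson (1990). Expectations are taken under $\nu$. Write
$$G=\sum_{\mathbf r}p_{\mathbf r}\mathbf 1_{\mathbf r}=\sum_SG_S,$$
where $G_S$ gathers the rules whose set of features is $S$.

*Upper tail.* Assume the hypothesis of (1). A point lies in at most $J^{|U|}$ dyadic rules with feature set $U$. Hence
$$\sum_{S\supseteq U}\mathbb E[G_S\mid\mathbf X_U]\le D(J/\kappa)^{|U|}.$$
Let $V$ be a set of at most $k\ell$ features, and sum over the nonempty $U\subseteq V$. Using $2J\le\ell$ and $k\le\ell$, we get
$$\sum_{S\cap V\ne\emptyset}\mathbb E[G_S\mid\mathbf X_V]\le D\big((1+J/\kappa)^{k\ell}-1\big)\le\eta:=D/\ell^2.\tag{A.1}$$

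Expand $G^\ell$ as a sum of products $G_{S_1}\cdots G_{S_\ell}$. Sum over the last factor, conditionally on the features of the others, and repeat. By (A.1), $\mathbb EG^\ell\le(D+\eta)^\ell$. Markov's inequality proves (1).

*Reduction for (2).* The measure $\nu(\cdot\mid\mathbf s)$ is a product measure. Work under it, keep only the rules $\mathbf r\succeq\mathbf s$, and remove from them the tests of $\mathbf s$. The hypothesis of (1) then holds with $D=D_p(\mathbf s)=\mathbb EG$.

*Lower tail.* For $|S|\le k$, let $N_S=\sum_{S'\cap S\ne\emptyset}G_{S'}$. The same expansion, now with $V\supseteq S$, gives $\mathbb E[N_S^\ell\mid\mathbf X_S]\le\eta^\ell$. Thus $N_S>e\eta$ has probability at most $e^{-\ell}$, conditionally on $\mathbf X_S$.

Let $\psi(t)=\mathbb Ee^{-tG}$. For $0\le t\le\ell/D$ we have $e^{-te\eta}\ge1/2$. The variable $G-N_S$ is independent of $\mathbf X_S$ and lies between $0$ and $G$. Therefore
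$$-\psi'(t)\ge\frac12\sum_S\mathbb E\Big[G_S\big(e^{-t(G-N_S)}-\mathbf 1_{N_S>e\eta}\big)\Big]\ge\frac D2\big(\psi(t)-e^{-\ell}\big).$$
Integration gives $\psi(\ell/D)\le2e^{-\ell/2}$. By Markov's inequality,
$$\mathbb P(G<D/4)\le2e^{-\ell/4}.\tag{A.2}$$

*The rule means are close to each other.* Put
$$a_{\mathbf r}=\mathbb E[g\mid\mathbf r]-\mathbb Eg,\qquad H=\sum p_{\mathbf r}a_{\mathbf r}\mathbf 1_{\mathbf r},\qquad\Sigma=\sum p_{\mathbf r}\mathbb P(\mathbf r)a_{\mathbf r}^2.$$
Rules on disjoint sets of features are independent. If $\mathbf r$ has feature set $S$, then (A.1) gives
$$\sum_{\mathbf r'}p_{\mathbf r'}\big|\mathrm{Cov}(\mathbf 1_{\mathbf r},\mathbf 1_{\mathbf r'})\big|\le\mathbb E[\mathbf 1_{\mathbf r}N_S]+\mathbb P(\mathbf r)\,\mathbb EN_S\le2\eta\,\mathbb P(\mathbf r).$$
Using $2|a_{\mathbf r}a_{\mathbf r'}|\le a_{\mathbf r}^2+a_{\mathbf r'}^2$, we get $\mathbb V(H)\le2\eta\Sigma$. Since $\Sigma=\mathrm{Cov}(g,H)$, the Cauchy–Schwarz inequality gives
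$$\Sigma\le2\eta\,\mathbb V(g)\le D\,\mathbb V(g)/8.$$

*Conclusion.* By (A.2),
$$\frac D4\big(\mathbb V(g)-2e^{-\ell/4}\big)\le\mathbb E\big[G\,(g-\mathbb Eg)^2\big]=\sum p_{\mathbf r}\mathbb P(\mathbf r)\mathbb V(g\mid\mathbf r)+\Sigma.$$
Hence
$$\mathbb V(g)\le\frac8D\sum p_{\mathbf r}\mathbb P(\mathbf r)\mathbb V(g\mid\mathbf r)+4e^{-\ell/4}.$$
Multiply by $\nu(\mathbf s)$ to undo the conditioning. Part (2) follows, because $4e^{-\ell/4}\le\lambda$ and $D\le\sum_{\mathbf r\succeq\mathbf s}p_{\mathbf r}$. ∎

## References

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194.

Bénard, C., Biau, G., Da Veiga, S., and Scornet, E. (2021). SIRUS: Stable and interpretable rule set for classification. *Electronic Journal of Statistics*, 15.

Binev, P., Cohen, A., Dahmen, W., DeVore, R., and Temlyakov, V. (2005). Universal algorithms for learning theory. Part I: Piecewise constant functions. *Journal of Machine Learning Research*, 6.

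Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *The Annals of Statistics*, 24.

Chase, Z., Moran, S., and Yehudayoff, A. (2023). Stability and replicability in learning. In *FOCS*.

Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *The Annals of Statistics*, 49.

Chatterjee, S. and Goswami, S. (2023). Spatially adaptive online prediction of piecewise regular functions. In *ALT*.

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4.

Dixon, P., Pavan, A., Vander Woude, J., and Vinodchandran, N. V. (2023). List and certificate complexities in replicable learning. In *NeurIPS*.

Donoho, D. L. (1997). CART and best-ortho-basis: A connection. *The Annals of Statistics*, 25.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. In *STOC*.

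Gopalan, P., Meka, R., and Reingold, O. (2013). DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 22.

Hara, S. and Yoshida, Y. (2023). Average sensitivity of decision tree learning. In *ICLR*.

Hochbaum, D. S. (1982). Approximation algorithms for the set covering and vertex cover problems. *SIAM Journal on Computing*, 11.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *STOC*.

Janson, S. (1990). Poisson approximation for large deviations. *Random Structures & Algorithms*, 1.

Janson, S., Oleszkiewicz, K., and Ruciński, A. (2004). Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142.

Margot, V., Baudry, J.-P., Guilloux, F., and Wintenberger, O. (2019). Consistent regression using data-dependent coverings. arXiv:1907.02306.

Margot, V. and Luta, G. (2021). A new method to compare the interpretability of rule-based algorithms. *AI*, 2.

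Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society, Series B*, 72.

Murali Krishnan, S. S. and Hougen, D. F. (2026). SR4-Fit: A unified interpretable rule-based machine learning framework for informative and trustworthy decision-making. arXiv:2609.34019.

Rossman, B. (2014). The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 43.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10.

Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *ICML*.

Xu, H., Caramanis, C., and Mannor, S. (2012). Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34.
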